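# A Phase Transition for the Minimum Bayesian Regret of Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gouverneur, Rodríguez-Gálvez, Oechtering and Skoglund [1] proposed the minimum Bayesian regret (MBR) as a measure of the difficulty of a reinforcement learning problem. We determine its growth in the standard Bayesian model: a Markov decision process with $S$ states, $A$ actions and Dirichlet$(\alpha)$ transitions, observed along one trajectory of length $T$. We assume no resets and no bound on the diameter, bias span or mixing time. Let $\beta=(S-1)\alpha$. If $\beta^2+A\beta>1$, the MBR is of order $\log^2T$. Otherwise it is of order $T^{(1-A\beta-\beta^2)/(1+\beta)}$, up to logarithmic factors. For arbitrary Dirichlet parameters, we show that a minimum cut determines the best Bayesian regret exponent among policies that attain the minimax rate. As a consequence, there are priors whose MBR is of order $\log^2T$ but under which every such policy has polynomial Bayesian regret.

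## I. Introduction

A Bayesian agent controlling an unknown Markov decision process (MDP) earns less than an agent who knows the parameters. The smallest possible expected shortfall over $T$ steps is the *minimum Bayesian regret*, introduced in [1] as a counterpart of the minimum excess risk of Xu and Raginsky [2].

The bounds of [1] give rates for bandit problems. For a general MDP, they compare the law of the current state given the parameters with its law given the past. These laws usually differ even when the parameters are known, so the growth of the MBR is left open. This includes the textbook case of a finite MDP with a Dirichlet prior [3].

For bandits with smooth priors, Lai [4] showed that the optimal Bayesian regret is of order $\log^2T$; see also [5]. For MDPs without resets, Ouyang et al. [6] proved an $\tilde O(\sqrt T)$ bound when the bias span is bounded on the support of the prior. Fruit et al. [7, App. B] observed that continuous priors such as the Dirichlet typically violate this assumption. Frequentist bounds [8]–[10] depend on the span or the diameter, which have heavy tails under these priors. In particular, the logarithmic bound of [8] is quadratic in the diameter, whose mean may already be infinite.

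We show that these tails cause a phase transition, and we find the threshold and the exponent. Neither is determined by the tail of the span or of the diameter alone.

*Structure of the paper.* Section II lists the contributions, and Sections III and IV set up the problem. The theorems are stated in Section V and proved in Sections VI and VII. Section VIII concludes. The longer proofs are in the appendices.

## II. Contributions

The contributions of this work are:

1. Determining the growth of the MBR under every symmetric Dirichlet prior (Theorem 1).
2. Determining, for arbitrary Dirichlet parameters, the Bayesian price of attaining the minimax rate (Theorem 2).
3. Proving a logarithmic regret bound that is linear in the diameter (Proposition 1). Its condition number can be averaged over the prior, in the spirit of smoothed analysis [11].
4. Introducing a reward-free version of the span that can be estimated along a trajectory at a cost nearly linear in its value (Lemma 6 and Proposition 2). The span itself cannot be estimated efficiently [12].

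Our policies use the optimism and doubling episodes of [8] and the span constraint of [13]. The two environments in Proposition 3 adapt a construction of Zamir, Zurek and Chen [10]. They identified the worst-case cost of not knowing the span, and they use a span constraint that grows like $\sqrt T$.

## III. Notations and preliminaries

We write $L=\log T$, $a\wedge b=\min\{a,b\}$ and $\operatorname{sp}f=\max f-\min f$. The constants $c,C>0$ depend only on $S$, $A$ and the prior, and may change from line to line. The horizon $T$ is assumed to exceed such a constant.

We use the standard theory of finite MDPs [14], the max-flow min-cut theorem, and three further facts.

**(F1)** The stationary measure of an irreducible $S\times S$ stochastic matrix is proportional to the vector whose $s$-th entry is the sum, over spanning trees directed towards $s$, of the product of their $S-1$ transition probabilities [15].

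**(F2)** If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then $\mathbb P(|\sqrt{\hat p}-\sqrt p|>\sqrt{\lambda/n})\le2e^{-\lambda}$. This is Chernoff's bound combined with $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$.

**(F3)** For every event $\mathcal E$, $\mathbb P(\mathcal E)+\mathbb Q(\mathcal E^c)\ge\frac12e^{-D_{\rm KL}(\mathbb P\|\mathbb Q)}$ [16, Thm. 14.2].

## IV. Model and Definitions

### A. The Markov decision process and the prior

There are $S\ge2$ states, $A\ge2$ actions and a fixed initial state. A parameter $\theta=(r,P)$ consists of means $r(s,a)\in[0,1]$ and positive transition probabilities $P(s'|s,a)$. Action $A_t$ in state $S_t$ produces a Bernoulli$(r(S_t,A_t))$ reward and, independently, a state $S_{t+1}\sim P(\cdot|S_t,A_t)$. This is the model of [1], with the outcome $Y_t$ holding one Bernoulli variable per action.

We write $P_i=P(s'|s,a)$ for an *entry* $i=(s,a,s')$. The *row* $(s,a)$ is the pair $(r(s,a),P(\cdot|s,a))$.

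**Definition 1.** Given $\alpha_i>0$, consider the law under which all $r(s,a)$ and $P(\cdot|s,a)$ are independent, the former uniform and the latter Dirichlet$(\alpha_{s,a,\cdot})$. A prior is of *Dirichlet type* if its density with respect to this law lies between two positive constants. It is *symmetric* if all $\alpha_i$ equal some $\alpha$. Its *minimum cut* is
$$\kappa=\min_W\sum_{s\in W,\;a,\;s'\notin W}\alpha_{s,a,s'},$$
where $W$ ranges over the nonempty proper sets of states.

For a symmetric prior we put $\beta=(S-1)\alpha$, so that $\kappa=A\beta$.

### B. The minimum Bayesian regret

Let $\operatorname{Reg}(\theta)\in[0,T]$ be the optimal expected $T$-step reward in $\theta$ minus that of a given history-dependent policy. Then
$$\mathrm{MBR}_T=\inf\mathbb E[\operatorname{Reg}(\Theta)],$$
where the infimum is over policies. Allowing randomization does not change it.

A *rule* $\pi$ maps states to actions. It has reward vector $r_\pi$ and transition matrix $P_\pi$, and $P_a$ denotes the matrix of the constant rule $a$. The optimal gain $g$ and bias $h$ are characterized, up to a constant in $h$, by
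$$\Delta(s,a):=g+h(s)-r(s,a)-P_ah(s)\ge0,\qquad\min_a\Delta(s,a)=0.$$
For bounded stopping times $\tau\le\tau'$, conditionally on the past at time $\tau$,
$$\mathbb E\sum_{\tau\le t<\tau'}\Delta(S_t,A_t)=\mathbb E\Big[\sum_{\tau\le t<\tau'}\big(g-r(S_t,A_t)\big)+h(S_\tau)-h(S_{\tau'})\Big].\tag1$$
We call the left side the *cost* of the interval. It is at most the expected length plus $\operatorname{sp}h$. Applying (1) to the policy and to the optimal policy shows that the total cost $G(\theta)$ of the $T$ steps satisfies
$$|\operatorname{Reg}(\theta)-G(\theta)|\le\operatorname{sp}h.\tag2$$

### C. Three time scales

Let $H^\pi(u,v)$ be the expected time to reach $v$ from $u$ under $\pi$, with $H^\pi(v,v)=0$. Define
$$D=\max_{u,v}\min_\pi H^\pi(u,v),\qquad M_v=\max_{u,\pi}H^\pi(u,v),\qquad M=\max_vM_v.$$
The diameter $D$ is the time needed to reach a state on purpose. The time $M$ is that needed to reach it whatever the agent does. The third scale is the *reward-free span*
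$$B=\max_{f\in\mathcal F}\operatorname{sp}f,\qquad\mathcal F=\{f:\ |\max_aP_af-f|\le1\}.$$
Fix a maximizer $f_*$ with minimum $f_*(x)=0$ and maximum $f_*(z)=B$, and put $M_*=\max\{M_x,M_z\}$. Finally, let
$$p_{\min}=\min_iP_i,\qquad\ell=1+\log(1/p_{\min}),\qquad Z=\prod_iP_i^{-1/(S-1)}.$$

**Lemma 1.** *We have $\max\{1,\operatorname{sp}h\}\le B\le D\le M\le1/p_{\min}$ and $B\le M_*$. Moreover,*
$$MD^{A-1}\le2^AZ,\qquad M_*B^A\le2^{A+1}Z.\tag3$$
*There are also fixed exponents $0\le c_i^{uv}\le\alpha_i/\kappa$ such that $D\le S\max_{u\ne v}Y_{uv}$, where $Y_{uv}=\prod_iP_i^{-c_i^{uv}}$.*

*Intuition of the proof.* A long hitting time forces $S-1$ disjoint short paths to be unlikely. The paths for the different scales can be chosen without shared entries. Appendix A contains the complete proofs of Lemmas 1–5.

### D. The stability radius

Let $(g^\pi,h^\pi)$ be the gain and bias of the rule $\pi$. Let $\mathcal R$ be the finite family of functions of $\theta$ of the form
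$$h^\pi(s)-h^\pi(s')\qquad\text{or}\qquad g^\pi+h^\pi(s)-r(s,a)-P_ah^\pi(s).$$
Let $\mathcal N_\xi(\theta)$ be the set of parameters $\theta'$ with $|r'-r|\le\xi$ and $|P'-P|\le\xi P$ entrywise.

**Definition 2.** The *stability radius* $\eta=\eta(\theta)$ is the largest $\xi\le1/2$ such that $F(\theta')$ lies between $F(\theta)/3$ and $3F(\theta)$ for all $F\in\mathcal R$ and $\theta'\in\mathcal N_\xi(\theta)$.

Since signs are preserved, an optimal rule for $\theta$ remains optimal for every $\theta'\in\mathcal N_\eta(\theta)$. The gaps and bias of $\theta'$ therefore satisfy
$$\Delta\le3\Delta',\qquad\operatorname{sp}h'\le3B.\tag4$$

Call a positive function of $P$ *moderate* if it changes by at most a factor $C$ when each entry changes by at most a factor 4. Monomials, $\ell$ and $1/p_{\min}$ are moderate, as are their products and truncations. The next lemma says that a small radius is no more likely in a slowly mixing MDP than in any other.

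**Lemma 2.** *Under a prior of Dirichlet type, $\eta>0$ almost surely. For moderate $Y$ and $Y'\ge1$,*
$$\mathbb E\big[Y\,(Y'\wedge\eta^{-1})\big]\le C\,\mathbb E\big[Y(1+\log Y')\big].$$

**Lemma 3.** *Fix $\gamma,q>0$ and let $Y=\prod_iP_i^{-c_i}$ with $0\le c_i\le\alpha_i/\gamma$. For $1\le X\le T$,*
$$\mathbb E\big[\ell^2(Y^q\wedge X)\big]\le\begin{cases}C,&q<\gamma,\\ L^CX^{1-\gamma/q},&q\ge\gamma,\end{cases}$$
*where $C$ may also depend on $\gamma$ and $q$.*

## V. Growth of the Minimum Bayesian Regret

**Theorem 1.** *Consider a symmetric prior of Dirichlet type, and let $\beta_c=(\sqrt{A^2+4}-A)/2$.*

*(a) If $\beta>\beta_c$, then $c\log^2T\le\mathrm{MBR}_T\le C\log^2T$.*

*(b) If $\beta\le\beta_c$, then*
$$c\,T^\rho\le\mathrm{MBR}_T\le T^\rho\log^CT,\qquad\rho=\frac{1-A\beta-\beta^2}{1+\beta}.$$

Say that a policy, one for each horizon, has the *minimax rate* if there is a $k\ge0$ such that $\operatorname{Reg}(\theta)\le L^k\sqrt{DT}$ for all $\theta$ and all large $T$. This is the dependence on $D$ and $T$ in the lower bound of [8].

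**Theorem 2.** *Consider any prior of Dirichlet type.*

*(a) There is a minimax-rate policy, independent of the prior, whose Bayesian regret is at most $C\log^2T$ if $\kappa>1$, and at most $T^{1-\kappa}\log^CT$ if $\kappa\le1$.*

*(b) If $\kappa<1$, every minimax-rate policy has Bayesian regret at least $cT^{1-\kappa}/L^{2k+1}$.*

*(c) In all cases $\mathrm{MBR}_T\ge c\log^2T$. Hence the MBR is of order $\log^2T$ whenever $\kappa>1$.*

**Remark 1.** Since $\beta_c\le\sqrt2-1$, the usual choices $\alpha=1$, $1/2$ and $1/S$ all fall under Theorem 1(a). Since regret is nonnegative, every prior with a bounded Lebesgue density has $\mathrm{MBR}_T=O(\log^2T)$. On the other hand, $\rho\to1$ as $\alpha\to0$. For small $\alpha$, no policy has Bayesian regret $\tilde O(\sqrt T)$.

**Remark 2.** We have $1/(A+1)<\beta_c<1/A$. Lemmas 1 and 3 give $\mathbb E[\operatorname{sp}h]<\infty$ for $\beta>1/(A+1)$, so a finite mean span does not prevent a polynomial MBR. For $\beta_c<\beta<1/A$, the MBR is of order $\log^2T$, yet every minimax-rate policy pays $T^{1-A\beta}$ up to logarithms.

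**Remark 3.** The exponent has a simple interpretation. Suppose that the agent is stuck in one state and that leaving costs $n$. With probability about $n^{-\beta}$, another state is better and can be held for longer than $n$ steps. Trying to leave is therefore worthwhile up to $n=T^{1/(1+\beta)}$.

This dilemma arises when the best local action does not leave by itself and the other actions need $n$ attempts. That has probability about $T^{-\beta}n^{-(A-1)\beta}$, and multiplying by $n$ gives $T^\rho$. The upper bound shows that no configuration of more states is harder.

## VI. Upper bounds on the Minimum Bayesian Regret

### A. Optimistic episodes

An *episode with cap* $\Gamma$ proceeds as follows. Let $n(s,a)$ be the number of earlier uses of $(s,a)$, or 1 if there are none. Let $\mathcal C$ be the set of models, with zero entries allowed, in which every reward mean or transition probability $\tilde p$ of a used row $(s,a)$ satisfies
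$$|\sqrt{\tilde p}-\sqrt{\hat p}|\le\sqrt{\lambda/n(s,a)}.$$
Here $\hat p$ is the empirical value and $\lambda=C_0L$. By (F2), for a suitable $C_0=C_0(S,A)$, the parameter $\theta$ lies in all these sets with probability at least $1-T^{-3}$.

The agent chooses a rule $\pi$, a model $(\tilde r,\tilde P)\in\mathcal C$ and a pair $(\tilde g,\tilde h)$ subject to
$$\tilde g+\tilde h\le\tilde r_\pi+\tilde P_\pi\tilde h,\qquad0\le\tilde h\le\Gamma.\tag5$$
It maximizes $\tilde g$ and, among maximizers, minimizes $\operatorname{sp}\tilde h$. A solution exists by compactness. It follows $\pi$ until some pair $(s,a)$ has been used $n(s,a)$ times in the episode, or the time reaches a power of two. These two conditions end at most $CL$ episodes.

The analysis splits the estimation error into a relative part of size $\xi\in(0,1/2]$ and a remainder. Define
$$\varepsilon_n(p)=1\wedge\Big(4\sqrt{p\lambda/n}+4\lambda/n-\xi p\Big)^+,\qquad w_\xi(s,a)=\varepsilon_{n(s,a)}(1)+\sum_y\varepsilon_{n(s,a)}\big(P(y|s,a)\big).$$
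The sequence $\varepsilon_n(p)$ is nonincreasing and vanishes for $n\ge64\lambda/(\xi^2p)$. Its sum over $n\le T$ is therefore at most $C\lambda\big(\xi^{-1}+\log(T\wedge p^{-1})\big)$. If the $j$-th use of a pair occurs in an episode, then $n(s,a)\ge j/2$. Hence, on every trajectory,
$$\sum_{t\text{ in episodes}}w_\xi(S_t,A_t)\le CL\big(\xi^{-1}+\ell\wedge L\big).\tag6$$

The relative part is handled by the next lemma, in which no mixing time appears.

**Lemma 4.** *Let $Q,Q'$ be positive stochastic $S\times S$ matrices with $|Q'-Q|\le\xi Q$, where $\xi\le1/2$. Let $u,v\ge0$ and $\psi$ satisfy $u\le v+Q'\psi-\psi$. If $(X_t)_{t\ge0}$ is a chain with matrix $Q$ and a fixed starting state, and $\tau\ge1$ is a bounded stopping time, then*
$$\mathbb E\sum_{t<\tau}u(X_t)\le(1+C\xi)\Big(\mathbb E\sum_{t<\tau}v(X_t)+\operatorname{sp}\psi\Big).$$

**Lemma 5.** *Suppose that an episode starts with $\theta\in\mathcal C$ and $\Gamma\ge3B$. It may be interrupted at a stopping time; let $\tau$ be its length. Conditionally on the past, its cost is at most*
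$$C(\Gamma\wedge D)\,\mathbb E\Big[1+\sum_tw_\eta(S_t,A_t)\Big].$$
*For every $\xi\in(0,1/2]$, it is also at most $C(\Gamma\wedge D)\,\mathbb E\big[1+\sum_tw_\xi(S_t,A_t)\big]+C\xi\,\mathbb E\tau$. The sums run over the episode.*

*Intuition of the proof.* We clip the optimistic model to $\mathcal N_\eta(\theta)$. The clipped model remains in $\mathcal C$ and has the same gaps as $\theta$ up to a factor 3. Only the part removed by clipping has to be paid for.

**Proposition 1.** *The policy that runs episodes with cap $3T$ satisfies*
$$\operatorname{Reg}(\theta)\le CDL(\eta^{-1}+\ell)\qquad\text{and}\qquad\operatorname{Reg}(\theta)\le CL^2\sqrt{DT}.$$

*Proof.* Both claims are trivial if $D>T$. Otherwise the cap is at least $3B$. Since $\Delta\le B+1$, episodes with $\theta\notin\mathcal C$ contribute at most $C$. Sum Lemma 5 over the other episodes, and use (6) and (2). For the second claim, take $\xi=\frac12\wedge\sqrt{D/T}$. ∎

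### B. Estimating the reward-free span

To improve on the diameter, the agent must choose the cap from data. A *probe at level* $b\ge1$ follows a rule $\pi$ from a state $s$ for an independent geometric time on $\{1,2,\dots\}$ with mean $b$. Let $K_b^\pi(s,\cdot)$ be the law of its final state, and put $K_bf=\max_\pi K_b^\pi f$.

**Lemma 6.** *Every $f$ with values in $[0,1]$ satisfies $\operatorname{sp}K_bf\le B/b$. For $f=f_*/B$, we have $K_bf(z)-K_bf(x)\ge1-2b/B$.*

*Proof.* Put $U=K_bf$ and $V=f/b+(1-1/b)U$. The discounted optimality equation reads $U=\max_aP_aV$. Thus $\max_aP_aV-V=(U-f)/b$, so $bV\in\mathcal F$ and $\operatorname{sp}U\le\operatorname{sp}V\le B/b$.

The drift of $f_*$ is at most 1 under every rule and at least $-1$ under a rule attaining $\max_aP_af_*$. Hence $|K_bf_*-f_*|\le b$, which gives the second claim. ∎

The *probing policy* keeps a level $b$, initially 1. A state is *done* once every rule has been probed $\lceil C_0L\rceil$ times from it at the current level. At a done state, $\hat K_bf$ denotes $K_bf$ computed from the empirical laws. Whenever no probe is running, the policy acts as follows.

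1. If two done states $s,s'$ and some $f$ with values in $[0,1]$ satisfy $\hat K_bf(s)-\hat K_bf(s')>1/2$, it doubles $b$. No state is done at the new level.
2. If the current state is not done, it interrupts any running episode and starts one of the missing probes.
3. Otherwise, it continues the running episode or starts a new one. An episode starting at time $t$ has cap
$$\Gamma=\begin{cases}24b,&\text{if all states are done},\\ \max\{24b,\ t^{1/(1+\beta)}\},&\text{otherwise.}\end{cases}$$

The policy never travels to a state in order to probe it, since that could cost $D$. It waits until the state is visited.

**Proposition 2.** *There are numbers $t_0,t_1\ge1$, depending on $\theta$ and $T$, with*
$$t_0\le C\min\{L^2\ell M_*,\ B^{1+\beta}\},\qquad t_1\le CL^2\ell M,$$
*such that, for $J=D\wedge(t_1\wedge T)^{1/(1+\beta)}$, the probing policy satisfies*
$$\operatorname{Reg}(\theta)\le C\Big[(t_0\wedge T)+BL(\eta^{-1}+\ell)+\min\big\{t_1,\ JL(\eta^{-1}+\ell)\big\}\Big].$$

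*Intuition of the proof.* The cap is large enough after time $t_0$ and is of order $B$ after time $t_1$. The first term pays for exploring too little and the last for exploring too much. The complete proof is in Appendix B.

### C. Averaging over the prior

*Proof of Theorem 2(a).* The policy of Proposition 1 has the minimax rate. Since $\operatorname{Reg}\le T$, that proposition and Lemma 1 give
$$\operatorname{Reg}\le CL\sum_{u\ne v}(Y_{uv}\wedge T)\big(\ell+T\wedge\eta^{-1}\big).$$
By Lemma 2, the mean is at most $CL^2\sum_{u\ne v}\mathbb E[\ell\,(Y_{uv}\wedge T)]$. Apply Lemma 3 with $\gamma=\kappa$ and $q=1$. ∎

*Proof of the upper bounds in Theorem 1.* Put
$$q_1=\frac{1+\beta}{1+\beta+A},\quad q_2=\frac1{A+\beta},\quad X_1=Z^{q_1}\wedge T,\quad X_2=Z^{q_2}\wedge T^{1/(1+\beta)}.$$
By (3) and $B\le M_*$,
$$t_0^{1+A/(1+\beta)}\le CL^2\ell Z,\qquad B^{A+1}\le CZ,\qquad J^{A+\beta}\le t_1D^{A-1}\le CL^2\ell Z.$$
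Since $1/(A+1)\le q_1<1$, it follows that
$$t_0\wedge T\le CL^2\ell X_1,\qquad B\wedge T\le CX_1,\qquad J\le CL^{2q_2}\ell X_2.$$
Proposition 2 and $\operatorname{Reg}\le T$ now give
$$\operatorname{Reg}\le C\Big[L^2\ell X_1+LX_1(T\wedge\eta^{-1})+L^{1+2q_2}\ell X_2\big(\ell+t_1\wedge\eta^{-1}\big)\Big].$$
The time $t_1$ is bounded by the moderate function $CL^2\ell/p_{\min}$, whose logarithm is at most $C(\ell+\log L)$. As $2q_2<1$, Lemma 2 yields
$$\mathrm{MBR}_T\le CL^2\,\mathbb E\big[\ell^2(X_1+X_2)\big].$$

Lemma 3 applies to $Z$ with $\gamma=\beta$. Each of the conditions $q_1<\beta$ and $q_2<\beta$ is equivalent to $\beta^2+A\beta>1$, that is, to $\beta>\beta_c$. In that case the expectation is bounded. Otherwise it is at most $L^CT^\rho$, because
$$1-\frac\beta{q_1}=\frac{1-\beta/q_2}{1+\beta}=\rho.\qquad∎$$

## VII. Lower bounds on the Minimum Bayesian Regret

### A. The polynomial bounds

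Fix a set of states $W$, states $u\in W$ and $v\notin W$, and an integer $n$ with $C\le n\le T/800$. Call $\theta$ *ordinary* if:

- $r(s,1)\in[0.5,0.55]$ for all $s$, and $r(s,a)\le0.25$ for $a\ne1$;
- $P(u|s,a)\ge1/2$ for all $(s,a)$, and $P(y|u,2)\ge1/(2n)$ for all $y$;
- for $s\in W$ and $y\notin W$, $P(y|s,1)\le1/(16ST)$, and $P(y|s,a)\le1/n$ for $a\ne1$.

Given a policy, choose an action $a'$ with $\mathbb P(A_1=a')\le1/2$. Call $\theta$ *exceptional* if all rows except $(v,a')$ satisfy the conditions above, while $r(v,a')\ge0.95$ and $P(v|v,a')\ge1-1/(800n)$.

**Proposition 3.** *Every exceptional parameter has $D\le8n$. Fix all rows except $(v,a')$, subject to the conditions above. Then either every ordinary completion has regret at least $cn$, or every exceptional completion has regret at least $T/50$.*

*Proof.* From any state, some action leads to $u$ with probability at least $1/2$. Action 2 then reaches any given target with probability at least $1/(2n)$. Hence $D\le8n$.

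Let $\mathcal E=\{A_1\ne a',\ S_2,\dots,S_T\in W\}$. The row $(v,a')$ is never used on $\mathcal E$, so $p=\mathbb P(\mathcal E)$ is the same for all completions.

Suppose that $p<1/8$, and take an ordinary completion. Let $N$ count the steps with $A_t\ne1$. The event $\{A_1\ne a',S_2=u\}$ has probability at least $1/4$. A union bound over exits from $W$ gives
$$p\ge\frac14-\frac1{16}-\frac{S\,\mathbb EN}n,$$
so $\mathbb EN\ge n/(16S)$. The matrix $P_1$ contracts spans by a factor $1/2$, so the constant rule 1 has bias span at most $0.1$. It is therefore optimal, and every other action has gap at least $0.15$. By (2), the regret is at least $0.15\,\mathbb EN-0.1\ge cn$.

Suppose that $p\ge1/8$, and take an exceptional completion. Its largest mean reward is $r'=r(v,a')$. Each step in $W$ earns at most $r'-0.4$, so the policy earns at most $r'T-(T-1)/20$. An informed agent can travel to $v$ and play $a'$ there. It leaves $v$ at most $T/(800n)$ times in expectation, and each journey to $v$ takes at most $8n$ steps in expectation. It thus earns at least $r'T-8n-T/100$. The difference is at least $T/50$. ∎

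Let $\kappa_1$ and $\kappa_2$ be the sums of $\alpha_{s,a,y}$ over $s\in W$ and $y\notin W$, for $a=1$ and for $a\ne1$ respectively. Integrating the Dirichlet densities shows that the conditions on the rows other than $(v,a')$ have probability at least $cT^{-\kappa_1}n^{-\kappa_2}$. Given those rows, an ordinary completion has probability at least $c$. Under a symmetric prior, an exceptional completion has probability at least $cn^{-\beta}$.

*Proof of the lower bound in Theorem 1(b).* Take $W=\{u\}$, so that $\kappa_1=\beta$ and $\kappa_2=(A-1)\beta$. Proposition 3 gives
$$\mathrm{MBR}_T\ge cT^{-\beta}n^{-(A-1)\beta}\min\{n,\ n^{-\beta}T\}.$$
For $n=\lceil T^{1/(1+\beta)}\rceil$, this is at least $cT^\rho$. ∎

*Proof of Theorem 2(b).* Let $W$ be a minimum cut and $n=\lfloor T/L^{2k+1}\rfloor$. On exceptional parameters, a minimax-rate policy has regret at most $L^k\sqrt{8nT}<T/50$ for large $T$. The first alternative of Proposition 3 therefore always holds. The Bayesian regret is at least $cT^{-\kappa_1}n^{1-\kappa_2}\ge cnT^{-\kappa}$. ∎

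### B. The squared logarithmic bound

The next proposition follows Lai's argument [4] of integrating over near ties. It completes the proofs of both theorems.

**Proposition 4.** *Every prior of Dirichlet type has $\mathrm{MBR}_T\ge cL^2$.*

*Proof.* Fix a pair $(s,a)$. Restrict to parameters with all $P_i\ge1/(2S)$ and all other reward means in $[0.48,0.52]$. The Bellman operator then contracts spans by a factor $1/2$, so $\operatorname{sp}h\le2$.

Let $(g^\circ,h^\circ)$ be the optimal gain and bias after deleting $(s,a)$. Then $\operatorname{sp}h^\circ\le0.08$, and
$$r^\circ:=g^\circ+h^\circ(s)-P_ah^\circ(s)\in[0.4,0.6].$$
For $y\in[T^{-1/4},0.1]$, let $\theta_\pm$ be the parameters with $r(s,a)=r^\circ\pm y$.

In $\theta_-$, the pair $(s,a)$ has gap $y$. In $\theta_+$, switching the optimal rule of the reduced MDP to $a$ at $s$ shows that $g\ge g^\circ+y/(2S)$. Switching the optimal rule of $\theta_+$ to an action $\bar a\ne a$ at $s$ gives a gain between $g-\Delta(s,\bar a)$ and $g^\circ$. Hence $\Delta(s,\bar a)\ge y/(2S)$.

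Let $N$ count the uses of $(s,a)$, and write $G_\pm=G(\theta_\pm)$. By the chain rule, the relative entropy between the two trajectory laws is at most $Cy^2\,\mathbb E_-N\le CyG_-$. The state $s$ is visited at least $T/(4S)$ times, except with probability $e^{-cT}$. Applying (F3) to $\{N\ge T/(8S)\}$ gives
$$G_-+G_++C\ge cyT\,e^{-CyG_-}.$$
Thus $X=y(G_-+G_++C)$ satisfies $Xe^{CX}\ge c\sqrt T$, which forces $X\ge cL$. By (2),
$$\operatorname{Reg}(\theta_-)+\operatorname{Reg}(\theta_+)\ge cL/y-C.$$
The prior density is bounded below on the parameters considered. Integrating over $y$ and then over the other coordinates gives $cL^2$. ∎

## VIII. Conclusion

Under symmetric Dirichlet priors, the MBR of a finite MDP without resets has two regimes, separated by $\beta^2+A\beta=1$. Above the threshold, near ties between actions determine its order, as they do in bandits. Below it, the dominant cost comes from deciding whether to search for a state that is hard to reach.

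We have not determined the logarithmic factors for $\beta\le\beta_c$, and our constants are exponential in $S$. For asymmetric priors with $\kappa<1$, the results give the exponent for minimax-rate policies but only bounds on that of the MBR. We also do not know whether posterior sampling attains the exponent $\rho$.

## Appendix A. Proofs of the lemmas

### Proof of Lemma 1

The set $\mathcal F$ contains $h$ and every function of span 1. Optional stopping shows that
$$P_af\le f+1\ \text{ for all }a\quad\Longrightarrow\quad f(v)-f(u)\le\min_\pi H^\pi(u,v).\tag7$$
Hence $B\le D$ and $B\le M_z$. The inequalities $D\le M\le1/p_{\min}$ are immediate.

*Unlikely paths.* Let $f\ge0$, $f(s_0)=0$, and $P_{a_j}f(s_j)\le f(s_j)+1$ for $j<k$. Then $P(s_{j+1}|s_j,a_j)f(s_{j+1})\le f(s_j)+1$, and induction gives
$$f(s_k)\prod_{j<k}P(s_{j+1}|s_j,a_j)\le k.\tag8$$
For $u\ne v$, let $E_\pi(u,v)$ be the set of entries used by $\pi$ on the path $u\to v$ and on the paths $u\to y\to v$ with $y\notin\{u,v\}$. These $S-1$ paths are disjoint, and none of their entries leaves $v$ or enters $u$. If $f\ge0$, $f(u)=0$ and $P_\pi f\le f+1$, then (8) gives
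$$\prod_{i\in E_\pi(u,v)}P_i\le\big(2/f(v)\big)^{S-1}.\tag9$$
When $u$ maximizes $H^\pi(\cdot,v)$, this applies to $f=H^\pi(u,v)-H^\pi(\cdot,v)$.

*The first inequality in (3).* Let $\pi_1$ attain $M$. Choose $\pi_2,\dots,\pi_A$ so that the $A$ rules use each state-action pair once. Each rule has a largest hitting time of at least $D$. Apply (9) to the largest hitting time of each rule and multiply.

*The second inequality in (3).* Write $M_*=H^{\pi_1}(u,v)$ with $v\in\{x,z\}$, and choose $\pi_2,\dots,\pi_A$ in the same way. By (9), the product over $E_{\pi_1}(u,v)$ is at most $(2/M_*)^{S-1}$. Using $f_*$, the product over each $E_{\pi_j}(x,z)$ with $j\ge2$ is at most $(2/B)^{S-1}$.

It remains to find unused entries with product at most $(2/B)^{S-1}$. Let $\sigma$ be a rule attaining $\max_aP_af_*$. Then $f=B-f_*$ is nonnegative, vanishes at $z$, and satisfies $P_\sigma f\le f+1$. There are three cases.

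- If $(u,v)=(x,z)$, take $E_\sigma(z,x)$. Each of its entries leaves $z$ or enters $x$, so it is unused.
- If $(u,v)=(z,x)$, take $E_{\pi_1}(x,z)$, which is disjoint from $E_{\pi_1}(z,x)$.
- Otherwise $u\notin\{x,z\}$. For each $y\notin\{x,z\}$, take the entries $(x,\pi_1(x),y)$ and $(z,\sigma(z),y)$. By (8), their probabilities are at most $1/f_*(y)$ and $1/(B-f_*(y))$, so one of them is at most $2/B$. Take also $(x,\pi_1(x),z)$ if $v=x$, or $(z,\sigma(z),x)$ if $v=z$. Its probability is at most $1/B$.

In the last case we obtain $S-1$ factors of at most $2/B$. These entries are not in $E_{\pi_1}(u,v)$, because an entry of that set leaving $x$ or $z$ must enter $v$. They are not in $E_{\pi_j}(x,z)$ for $j\ge2$, because they leave $z$ or use the action $\pi_1(x)$ at $x$. This proves (3).

*The bound on the diameter.* Give each entry $(s,a,s')$ with $s\ne s'$ the capacity $\alpha_{s,a,s'}/\kappa$. Every cut has capacity at least 1. For each $u\ne v$, there is therefore a distribution on simple paths from $u$ to $v$ that uses entry $i$ with probability $c_i^{uv}\le\alpha_i/\kappa$.

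Let $(u,v)$ attain $D$, and put $f=D-\min_\pi H^\pi(\cdot,v)$. Then $f\ge0$, $f(u)=0$, and $P_af\le f+1$ for all $a$. By (8), every simple path from $u$ to $v$ has probability at most $S/D$. Taking the geometric mean over paths gives $D\le SY_{uv}$. ∎

### Proof of Lemma 2

Draw independent variables $U_i$ with densities $\alpha_iu^{\alpha_i-1}$ on $(0,1)$, and normalize them within each row. The resulting probability vector has density proportional to
$$\Big(\prod_ip_i^{\alpha_i-1}\Big)\big(\max_ip_i\big)^{-\sum_i\alpha_i}.$$
This is within constant factors of the Dirichlet density. We may therefore use this law for $P$, with independent uniform reward means.

Condition on a dyadic cell $U_i\in(2^{-k_i-1},2^{-k_i}]$. Moderate functions are constant on the cell up to a factor $C$. The vector $v=\big((2^{k_i}U_i)_i,r\big)$ has a density bounded by $C$ on $[0,1]^m$, where $m=S^2A+SA$. By Cramer's rule, each $F\in\mathcal R$ is a ratio of polynomials in $v$ of degree at most $d=d(S)$. Multiplying each $U_i$ by $P_i'/P_i$ represents any $\theta'\in\mathcal N_\xi(\theta)$ by a vector $v'$ with $\|v'-v\|_\infty\le\xi$.

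Let $Q$ be a nonzero polynomial of degree at most $d$. For almost every choice of the other coordinates, $Q$ is a nonzero polynomial in $v_j$. Then $|\partial_jQ/Q|$ is at most $d$ divided by the distance from $v_j$ to the nearest complex root. Consequently, the set $\{|\partial_jQ|>|Q|/y\}$ has volume at most $2d^2y$.

Apply this to all nonzero partial derivatives, of all orders, of the numerators and denominators. Outside a set of volume $Cy$, each numerator or denominator $Q$ then satisfies $|\partial^\nu Q(v)|\le y^{-|\nu|}|Q(v)|$ for every multi-index $\nu$. For $y=3m\xi$, Taylor's formula gives
$$|Q(v')-Q(v)|\le\big(e^{m\xi/y}-1\big)|Q(v)|\le\tfrac12|Q(v)|.$$
Every ratio then changes by a factor in $[1/3,3]$. Hence $\mathbb P(\eta<\xi\mid\text{cell})\le C\xi$, uniformly over cells.

Integrating this tail gives $\mathbb E[X\wedge\eta^{-1}\mid\text{cell}]\le C(1+\log X)$ for any constant $X\ge1$. Summing over cells proves the lemma. ∎

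### Proof of Lemma 3

Put $\bar Y=\prod_iP_i^{-\alpha_i/\gamma}\ge Y$. For $0<\epsilon<\gamma$, the Dirichlet integral gives $\mathbb E[\bar Y^{\gamma-\epsilon}]\le C\epsilon^{-S^2A}$. Also, $\ell\le C(1+\log\bar Y)$, so $\ell^2\le C\epsilon^{-2}\bar Y^\epsilon$.

If $q<\gamma$, take $\epsilon=(\gamma-q)/2$. Otherwise take $\epsilon=1/L$ and use
$$\bar Y^q\wedge X\le\bar Y^{\gamma-2\epsilon}X^{1-(\gamma-2\epsilon)/q}\le C\,\bar Y^{\gamma-2\epsilon}X^{1-\gamma/q}.\qquad∎$$

### Proof of Lemma 4

Let $s_0=X_0$. Let $\nu(s)$ be the expected number of visits to $s$ before $\tau$, and let $\mu$ be the law of $X_\tau$. Then $m:=\nu+\mu$ equals $\delta_{s_0}+\nu Q$, and in particular is positive. Put $k=\nu/m$ and
$$\bar Q(s,\cdot)=k(s)Q(s,\cdot)+(1-k(s))\,\delta_{s_0}.$$
This matrix is irreducible because $k(s_0)>0$, and $m\bar Q=m$.

Define $\bar Q'$ from $Q'$ using the same $k$. Since $|\bar Q'-\bar Q|\le\xi\bar Q$, fact (F1) gives a stationary measure $m'$ of $\bar Q'$ with
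$$(1-\xi)^{S-1}m\le m'\le(1+\xi)^{S-1}m.$$
Stationarity of $m'$ and the identity $(1-k)m=\mu$ imply
$$\sum_sk\,m'\,(Q'\psi-\psi)=\sum_s(1-k)\,m'\,\big(\psi-\psi(s_0)\big)\le(1+\xi)^{S-1}\operatorname{sp}\psi.$$
Summing the hypothesis against $km'$ therefore gives
$$(1-\xi)^{S-1}\,\nu u\le(1+\xi)^{S-1}\big(\nu v+\operatorname{sp}\psi\big).\qquad∎$$

### Proof of Lemma 5

*The optimistic span.* We first show that $\operatorname{sp}\tilde h\le\Gamma\wedge D$. Only the case $\Gamma\ge D$ needs proof. Consider the MDP whose actions select an original action together with a vertex of the corresponding row of $\mathcal C$. It is finite, and it is communicating because $\theta\in\mathcal C$. Let $(g^+,h^+)$ solve its optimality equation.

Since $\theta\in\mathcal C$, we have $P_ah^+\le h^+ +1$ for all $a$, so $\operatorname{sp}h^+\le D$ by (7). Evaluating (5) at a maximizer of $\tilde h-h^+$ shows that every feasible $\tilde g$ is at most $g^+$. Thus $(g^+,h^+-\min h^+)$ is a maximizer in (5), and the tie-breaking gives $\operatorname{sp}\tilde h\le D$.

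*Clipping.* Corresponding coordinates $p$ and $\tilde p$ of the true and optimistic models satisfy $|\tilde p-p|\le4\sqrt{p\lambda/n}+4\lambda/n$, where $n=n(s,a)$. Obtain $r'$ by clipping $\tilde r-r$ to $[-\xi,\xi]$. In each row, clip the coordinates of $\tilde P-P$ to $[-\xi P_i,\xi P_i]$. Then shrink the positive or the negative part, whichever is larger, so that the sum is zero. Adding the result to $P$ defines $P'$.

The parameter $\theta'=(r',P')$ lies in $\mathcal N_\xi(\theta)$. It lies coordinatewise between two elements of $\mathcal C$, so it also lies in $\mathcal C$. In each row, the total variation distance between $\tilde P$ and $P'$ is at most $\sum_i(|\tilde P_i-P_i|-\xi P_i)^+$. Writing $w(s)=w_\xi(s,\pi(s))$, we obtain from (5) that
$$\tilde g\le r'_\pi+(1+\operatorname{sp}\tilde h)\,w+P'_\pi\tilde h-\tilde h.\tag{10}$$

*The first bound.* Take $\xi=\eta$. By (4), $\operatorname{sp}h'\le3B\le\Gamma$. The optimal solution for $\theta'$ is thus feasible in (5), so $\tilde g\ge g'$. Combining (10) with the definition of $\Delta'$ and with (4) gives
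$$\tfrac13\Delta(\cdot,\pi(\cdot))\le\Delta'(\cdot,\pi(\cdot))\le(1+\operatorname{sp}\tilde h)\,w+P'_\pi\psi-\psi,\qquad\psi=\tilde h-h'.$$
Since $1\le B\le\Gamma\wedge D$, we have $\operatorname{sp}\psi\le4(\Gamma\wedge D)$. Lemma 4, with $Q=P_\pi$ and $Q'=P'_\pi$, proves the first bound.

*The second bound.* The optimal solution for $\theta$ is feasible, so $\tilde g\ge g$. By (10), Lemma 4 applies with $u=g$, $v=r_\pi+\xi+(1+\operatorname{sp}\tilde h)w$ and $\psi=\tilde h$. It yields
$$\mathbb E\sum_t\big(g-r_\pi(S_t)\big)\le C\xi\,\mathbb E\tau+C(\Gamma\wedge D)\,\mathbb E\Big[1+\sum_tw(S_t)\Big].$$
By (1), the cost exceeds the left side by at most $B$. ∎

## Appendix B. Proof of Proposition 2

The claim is trivial if $B>T$, so assume that $B\le T$. Take $C_0$ large enough. With probability at least $1-T^{-2}$, the following hold up to time $T$.

1. Every confidence set contains $\theta$.
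2. At every level $b\le8B$ and every done state, each empirical probe law is within total variation $1/10$ of the true law.
3. Every probe at level $b$ lasts at most $CbL$ steps.
4. Every state $v$ is visited in every window of $CM_vL$ steps.

Property 2 follows from Hoeffding's inequality, since successive probes with the same level, start and rule have independent and identically distributed final states. Property 3 is a geometric tail bound. For property 4, the expected time to reach $v$ is at most $M_v$ under any history-dependent policy. Each block of $\lceil2M_v\rceil$ steps therefore contains a visit with conditional probability at least $1/2$.

Call a probe or episode *regular* if none of these properties has been violated when it starts. Given $\theta$, regularity is determined by the past. The other probes and episodes cost at most $T^{-2}\cdot T(B+1)\le2$ in total. The statements below hold until the first violation.

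*The levels.* By property 2, $|\hat K_bf-K_bf|\le1/10$ at done states. A doubling at level $b$ thus implies $B/b>3/10$, by Lemma 6. Hence $b\le8B$ throughout. There are at most $C\ell$ levels, and so at most $CL\ell$ probes and $CL\ell$ episodes.

If $b\le B/8$ and both $x$ and $z$ are done, then $f=f_*/B$ satisfies
$$\hat K_bf(x)+\tfrac12<\hat K_bf(z),$$
because $\frac34-\frac15>\frac12$. The level then doubles. In particular, if all states remain done, then $b>B/8$ and the level is final.

*The times.* The probes take at most $CL^2\ell B$ steps in total. Between two consecutive probes, the set of done states is fixed and the agent visits only those states.

While $b\le B/8$, one of $x$ and $z$ is not done, so each such stretch lasts at most $CM_*L$ steps by property 4. Since $B\le M_*$, we have $b>B/8$ from time $CL^2\ell M_*$ onwards. The same argument with $M$ shows that all states are done from time $CL^2\ell M$ onwards.

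Let $t_0$ and $t_1$ be the smallest powers of two that exceed
$$\min\{CL^2\ell M_*,\ (3B)^{1+\beta}\}\qquad\text{and}\qquad CL^2\ell M,$$
respectively. Then $t_0\le t_1$, and no episode straddles either time. The cap of a regular episode starting at time $t$ satisfies
$$\Gamma\ge3B\ \text{ if }t\ge t_0,\qquad\Gamma\wedge D\le192B+J\ \text{ if }t<t_1,\qquad\Gamma\le192B\ \text{ if }t\ge t_1.$$

*The costs.* By (1), a regular probe costs at most $b+B\le9B$, so the probes cost at most $CBL\ell$ in total. By Lemma 5 and (6), the regular episodes from time $t_1$ onwards cost at most $CBL(\eta^{-1}+\ell)$.

The steps before $t_1$ can be bounded in two ways. By (1), they cost at most $t_1+B$. Alternatively, apply (1) before $t_0$, and apply Lemma 5 and (6) to the episodes between $t_0$ and $t_1$. Including the probes, this gives
$$(t_0\wedge T)+C(B+J)L(\eta^{-1}+\ell).$$
Taking the smaller of the two bounds, adding the cost from $t_1$ onwards, and using (2) proves the proposition. ∎
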